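# Exact Local Minima of Eν–SVM in Smoothed Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

When the reduced convex hulls of the two classes intersect, training the Eν–SVM is a non-convex problem. Barbero, Takeda and López state that their RapMinos method reaches a local minimum after finitely many steps, for any $\ell_p$ regularization, and they give no bound on that number. This paper obtains a quasi-polynomial bound for data that carry a small amount of noise. Suppose that $m$ arbitrary points of the unit ball of $\mathbb R^n$ receive Gaussian perturbations of standard deviation $\sigma$. We give a randomized algorithm that returns an exact, strict local minimum and that, with probability $1-\delta$, takes $(mn/\sigma\delta)^{O((\log n/\log\log n)^2)}$ steps, each no harder than a linear program. The bound is uniform in $\nu$ and in $p\in[1,\infty]$, and it extends to other norms. For $\ell_1$ regularization the number of steps is polynomial.

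**Keywords:** Eν–SVM, reduced convex hulls, local minima, smoothed analysis, norm maximization

## 1. Introduction

Consider a training set $(X_i,y_i)\in\mathbb R^n\times\{\pm1\}$, $i=1,\dots,m$, with classes $M_\pm=\{i:y_i=\pm1\}$. The Eν–SVM of Pérez-Cruz et al. (2003) extends the ν–SVM (Schölkopf et al., 2000) to small values of $\nu$ by fixing the norm of the weight vector. Barbero et al. (2015) showed that it amounts to the extended reduced convex hull nearest-point problem (ERCH–NPP)

$$\min_{\|W\|_p=1}f(W),\qquad f(W)=\max_{X_+\in\mathcal U_+,\;X_-\in\mathcal U_-}W\cdot(X_--X_+).\tag{1}$$

Here $\mathcal U_\pm$ consists of the convex combinations of class $M_\pm$ with weights at most $\eta=2/(\nu m)$. We may assume $1/\min|M_\pm|\le\eta\le1$. If the hulls are disjoint, (1) reduces to a convex problem. We treat the case in which they intersect.

For that case, the convergence theorem of Barbero et al. (2015, Theorem 20) states that RapMinos finds a local minimum in finitely many steps. Takeda and Sugiyama (2008) had proved finite termination of a linear programming iteration for $p=2$. Both arguments count faces of a polytope, of which there can be exponentially many. A vanishing minimum-norm subgradient, which is the stopping test of RapMinos, also certifies only stationarity. For example, if $\mathcal U_+=\{0\}$, $\mathcal U_-=[-1,1]^2$ and $p=2$, the test accepts $W=(1,1)/\sqrt2$, which maximizes $f$.

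General results do not supply the missing bound. Solving (1) globally includes norm maximization over polytopes, which is NP-hard (Bodlaender et al., 1990). Bounds for difference-of-convex iterations (Gratton and Toint, 2026) concern approximate stationarity. For the related problem of quadratic programming, exact local solutions are hard to find in the worst case (Ahmadi and Zhang, 2022; Fearnley et al., 2024).

We therefore use the smoothed model of Spielman and Teng (2004). The closest precedents are the smoothed bounds for $k$-means (Arthur et al., 2011), for local Max-Cut (Etscheid and Röglin, 2017; Angel et al., 2017) and for other combinatorial local searches (Giannakopoulos et al., 2022). Cortild and Cartis (2026) study smoothed convergence rates of continuous methods. The particular obstacle in (1) is that the noise moves the candidate solutions themselves. Exponentially many of them may lie very close together even after the perturbation, and a descent method that reads the exact data may be led into such a cluster.

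This paper makes the following contributions:

- We describe perturbations of the data, with a separate scale for each sample, that barely affect (1) near a given point (Theorem 5).
- We introduce the NeReS (NEsted RESampling) algorithm. It reads the noise in stages, and before each stage it tries the rest of the computation on simulated noise.
- We prove that on perturbed data NeReS finds an exact, strict local minimum in quasi-polynomially many steps for every $p$, and in polynomially many for $p=1$ (Theorem 12).

Several ingredients are borrowed. The innermost iteration is the successive linearization of Pérez-Cruz et al. (2003). The use of noise to separate nearly tied solutions comes from isolation arguments such as those of Beier and Vöcking (2006). Following a solution along a path from a random instance to the input is familiar from polynomial system solving (Beltrán and Pardo, 2009). Revealing a random vector with an adaptive covariance resembles stochastic localization (Eldan, 2013). Scaling each constraint by its range on a near-optimal set is an interior-point idea (Freund, 2003).

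Section 2 sets up the model and a certificate of local optimality. Section 3 describes the problem around a given point, and Section 4 develops and analyses the algorithm. Section 5 discusses limitations. Two technical proofs are placed in the appendices.

## 2. Geometry of the Perturbed ERCH–NPP

We begin with the data model.

**Definition 1** *A training set is $\sigma$-perturbed, for $0<\sigma\le1$, if $X_i=\mu_i+\sigma g_i$ with independent standard Gaussian vectors $g_i$. The labels, the coefficient $\eta$ and the points $\mu_i$ of the Euclidean unit ball are arbitrary and fixed. The algorithm is not told the $\mu_i$.*

Unmarked norms are Euclidean or Frobenius norms. The regularizer may be any norm $N$ with $\|\cdot\|_\infty\le N\le\|\cdot\|_1$, which includes every $\ell_p$ norm. A *direction* is a vector $u$ of dual norm one. We write $u^*(v)$ for a direction with $u^*(v)\cdot v=N(v)$, chosen to be a vertex of the dual ball when $p\in\{1,\infty\}$.

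A *step* is an elementary operation on real numbers, a random draw, an evaluation of $u^*$, or the solution of a linear program with $O(m+n)$ variables and constraints.

Let $A$ have rows $a_i=-y_iX_i$. For $\zeta=(w,\theta_+,\theta_-)$ put

$$r_i^A(\zeta)=a_i\cdot w-\theta_{y_i},\qquad g_A(\zeta)=\theta_++\theta_-+\eta\sum_i\big(r_i^A(\zeta)\big)_+ .$$

By linear programming duality (Barbero et al., 2015, Proposition 2), the objective of (1) is $f_A(w)=\min_\theta g_A(w,\theta)$. It is useful to allow also a translation of one class and a linear change of variables.

**Definition 2** *An instance is a triple $D=(A,z,B)\in\mathbb R^{m\times n}\times\mathbb R^n\times\mathbb R^{n\times n}$. Put $F_D(w)=f_A(w)+z\cdot w$. When $F_D$ is positive away from the origin, define, for pairs $x=(u,w)$ with $u\cdot Bw>0$,*

$$\Psi_D(x)=\log\frac{u\cdot Bw}{F_D(w)},\qquad V_D(u)=\max_w\Psi_D(u,w).$$

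*The optimal pair $x_D(u)$ is $(u,v/\|v\|)$, where $v$ is the lexicographically first vertex of $P_D=\{F_D\le1\}$ that maximizes $u\cdot Bv$.*

Optimal pairs are computed by linear programming. Distances between pairs are measured by

$$d(x,x')=\min\Big\{1,\ \|u-u'\|+\Big\|\frac w{\|w\|}-\frac{w'}{\|w'\|}\Big\|\Big\}.$$

A *solution* of $D$ is a strict local maximum of $N(Bw)/F_D(w)$ on the unit sphere. An *ascent step* takes an optimal pair $(u,w)$ to $(u',w')=x_D(u')$, where $u'=u^*(Bw)$. It never decreases $V_D$.

**Proposition 3** *Fix $A$ and $z$ with $F_D$ positive away from the origin. For almost every $B$, each ascent step either strictly increases $N(Bw)/F_D(w)$ or leaves $w$ unchanged. In the second case $w$ is a solution.*

**Proof** Let $v$ be a vertex of $P_D$ and put $c=B^\top u^*(Bv)$. For almost every $B$, the norm $N$ is differentiable at $Bv$, and $c\cdot v'\ne c\cdot v$ for every other vertex $v'$. The second claim is clear if $v'$ is a negative multiple of $v$. Otherwise it follows because $B\mapsto(Bv,Bv')$ is surjective.

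If some vertex has $c\cdot v'>c\cdot v$, the step moves to such a vertex, and $N(Bv')\ge c\cdot v'>N(Bv)$. Otherwise $v$ is the unique maximizer of $c$ on the polytope. Then there is $\gamma>0$ such that $c\cdot(v'-v)\le-\gamma\|v'-v\|$ for all $v'\in P_D$. Differentiability gives $N(Bv')<N(Bv)$ for all $v'\in P_D\setminus\{v\}$ close to $v$. ■

We use the following conventions throughout. Fix $\delta\in(0,1)$ and put $L=\lceil(10mn/\sigma\delta)^3\rceil$. An instance is *regular* if

$$\|A\|\le L,\qquad\|z\|\le1,\qquad\|B-I\|\le\tfrac12,\qquad F_D(w)\ge\|w\|/L\ \text{ for all }w.$$

We write $\alpha\lesssim\beta$ if $\alpha\le L^c\beta$ for an absolute constant $c\ge0$, and $\alpha=O_L(\beta)$ if $|\alpha|\lesssim\beta$. For example, optimal pairs of regular instances satisfy $1\lesssim u\cdot Bw\lesssim1$.

Finally, let $\Lambda=L^{c_*}$. Only finitely many constants $c$ occur below, and none depends on $c_*$. We take the integer $c_*$ to exceed all of them by at least $10$. A standard Gaussian vector in the space of instances then has norm above $\Lambda$ with probability at most $e^{-\Lambda}$.

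## 3. Structure of the ERCH–NPP around an Optimal Pair

Some samples can be moved much further than others without changing the problem near a given point. The permitted amount is determined by a set of nearly optimal points.

**Definition 4** *Let $\bar D$ be regular, let $\bar x=(\bar u,\bar w)=x_{\bar D}(\bar u)$, and let $0<h\le1/\Lambda$. Put*

$$\bar c=e^{-V_{\bar D}(\bar u)}\bar B^\top\bar u,\qquad G(\zeta)=g_{\bar A}(\zeta)+(\bar z-\bar c)\cdot w .$$

*The cap of radius $h$ at $\bar x$ is $C=\{\zeta:\|w-\bar w\|_\infty\le h,\ G(\zeta)\le h^2\}$. Its shape and its ranges are*

$$S=\{w-w':\zeta,\zeta'\in C\},\qquad b_i=\min\Big\{h,\ \sup_C|r_i^{\bar A}|\Big\}.$$

*We also admit the trivial cap at $\bar x$, which has $h=1$, $S=[-1,1]^n$ and $b_i=1$.*

The function $G$ is convex and nonnegative, has Lipschitz constant $\lesssim1$, and vanishes on a ray through some $\bar\zeta=(\bar w,\bar\theta)$. Write $|\cdot|_S$ for the norm with unit ball $S$, and $|\cdot|_S^*$ for its dual. These properties give

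$$\|v\|/h\lesssim|v|_S\lesssim\|v\|/h^2,\qquad|\bar w|_S\le1/h,\qquad b_i\gtrsim h^2.\tag{2}$$

For a change of instance $\Delta=(\Delta A,\Delta z,\Delta B)$ put

$$\|\Delta\|_C=\max_i\frac{\|\Delta a_i\|}{b_i}+\frac{|\Delta z|_S^*}{h^2}.$$

We call $D$ *near* the cap if it is regular, $\|D-\bar D\|_C\le1/\Lambda$ and $\|B-\bar B\|\le h/\Lambda$.

**Theorem 5 (Stability of caps)** *Let $D$ be near a cap. For $i,i'$ in the same class and $s\in S$,*

$$|(a_i-a_{i'})\cdot s|\lesssim\max\{b_i,b_{i'}\}.\tag{3}$$

*Suppose also that $x=(u,w)=x_D(u)$ satisfies $d(x,\bar x)\le2h$. Then the following hold.*

*(a) $|w-\bar w|_S\lesssim1$.*

*(b) Let $D'$ be near the cap, let $x'=x_{D'}(u')$ satisfy $d(x',\bar x)\le2h$, and put $\varepsilon=\|D-D'\|_C$. There is a pair $\tilde x=(u,\tilde w)$ with $|\tilde w-\bar w|_S\lesssim1$ and $\|\tilde w-w\|\lesssim\varepsilon h$ such that*

$$\Psi_{D'}(\tilde x)-V_{D'}(u')\ \ge\ V_D(u)-V_D(u')-\Lambda\big(\varepsilon h^2+\|B-B'\|\,d(x,x')\big).$$

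*(c) Let $C'$ be the cap of $D$ at $x$ of radius $h'\le\min\{h,1/\Lambda\}$. Every $(w',\theta')\in C'$ has $|w'-\bar w|_S\lesssim1$, and*

$$|\cdot|_S\lesssim|\cdot|_{S'}\lesssim(h/h')^2\,|\cdot|_S,\qquad(h'/h)^2\,b_i\lesssim b_i'\lesssim b_i .$$

The proof is in Appendix A. The essential feature is the error $\varepsilon h^2$ in (b). Samples may move by as much as $\varepsilon h$, yet comparisons between nearby directions change only at second order in $h$. This allows the algorithm to work at geometrically decreasing scales.

## 4. The NeReS Algorithm

NeReS is recursive. Each call regards the instance to be solved, its *target*, as a known centre plus Gaussian noise. It first passes many simulated targets to the next level. Whenever the next level moves far or improves substantially, the caller can turn that movement into progress of its own. This cannot happen often, so it is unlikely to happen on the true target, which is inserted at a random time. The search is thus confined to a small region before the remaining noise is used, and that noise leaves few vertices in the region.

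### 4.1 Scale Selection

Let $\tau\ge2$ be the least integer with $\tau^\tau\ge n+2$, so that $\tau=O(\log n/\log\log n)$ as $n\to\infty$. The depth of the recursion is $J=11\tau+1$, except that $J=1$ for $p\in\{1,\infty\}$. Set

$$\pi_j=\Lambda^{-20-100j},\qquad K=\pi_{J+1}^{-2},\qquad T=\Lambda^{160}K^2,\qquad h_j=K^{-j}.$$

Put $E_0=\infty$, and $E_j=\Lambda^5\pi_jh_j^2$ for $j\ge1$.

We need the barycentric spanners of Awerbuch and Kleinberg (2008). Given a linear optimization oracle for a compact set $S$ spanning $\mathbb R^n$, their algorithm makes polynomially many oracle calls and finds an invertible matrix $Q$ with columns in $S$ and $Q^{-1}S\subseteq[-2,2]^n$. For the shape of a cap this gives $|v|_S\lesssim\|Q^{-1}v\|\lesssim|v|_S$.

**Definition 6** *A node of level $j$ consists of a centre $\bar D$, a direction $\bar u$ and a covariance $\Gamma_j$. Its anchor is $\bar x=x_{\bar D}(\bar u)$. Its cap $C_j$, with shape $S_j$, is the cap of radius $h_j$ at $\bar x$. The root has level $0$, the trivial cap, and $\Gamma_0=\pi_0^2I$.*

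*Write $\|\Delta\|_j=\|\Gamma_j^{-1/2}\Delta\|$. The tube of the node is $\{D:\|D-\bar D\|_j\le2\Lambda\}$.*

*A child is a node of level $j+1$ whose centre $D$ and direction $u$ satisfy $\|D-\bar D\|_j\le\Lambda$ and $d(x_D(u),\bar x)\le h_j$. Its covariance $\Gamma_{j+1}$ is that of*

$$\Delta a_i=\pi_{j+1}K^{-2}b_i\,g_i,\qquad\Delta z=\pi_{j+1}h_{j+1}^2\,Q^{-\top}g_z,\qquad\Delta B=\pi_{j+1}h_{j+1}\,g_B,\tag{4}$$

*where $b_i$ and $Q$ belong to $C_j$, and all entries of $g_i,g_z,g_B$ are independent standard Gaussians.*

Until Section 4.4 we assume that every instance in the tube of the root is regular.

**Lemma 7** *At the root and at each of its descendants,*

$$\|\Delta B\|\le\pi_jh_j\|\Delta\|_j,\qquad\|\Delta\|_{C_j}\lesssim\pi_j\|\Delta\|_j,\qquad\|\Delta\|_{C_j}\lesssim\pi_{j+1}K^{-2}\|\Delta\|_{j+1},$$

*and $\Gamma_{j+1}\preceq\Gamma_j/4$. Every instance in the tube is near the cap, and the tube contains the tubes of all children.*

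**Proof** The first and third inequalities follow from Definition 6, as do the other bounds when $j=0$. For $j\ge1$, induction lets us apply Theorem 5(c) to the parent. It gives

$$\|\Delta\|_{C_j}\lesssim K^2\|\Delta\|_{C_{j-1}}\lesssim\pi_j\|\Delta\|_j .$$

It also shows that the ranges of $C_j$ are $\lesssim$ those of $C_{j-1}$, and that $h_{j+1}^2|v|_{S_j}\lesssim h_j^2|v|_{S_{j-1}}$. Hence, in each block of (4), passing from $\Gamma_j$ to $\Gamma_{j+1}$ multiplies the standard deviation of any linear functional by a factor $\lesssim\Lambda^{-100}$. This proves $\Gamma_{j+1}\preceq\Gamma_j/4$. The last sentence of the lemma follows from these bounds and the triangle inequality. ■

### 4.2 Resampling Path

A call stops early when it finds evidence that its anchor was badly placed.

**Definition 8** *Let $D$ lie in the tube of a node of level $j$, and call $a=V_D(u)-V_D(\bar u)$ the advantage of $u$. Then $(D,u)$ is an escape from the node if $a\ge E_j$, or if $a\ge-E_j$ and $d(x_D(u),\bar x)>h_j$.*

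The root has no escapes, because $E_0=\infty$ and $d\le1$.

Let $\Pi$ be the projection onto the coordinates $(z,B)$. At a node of level $j<J$, consider the process

$$D_0\sim\mathcal N(\bar D,\Gamma_j-\Gamma_{j+1}),\qquad D_{t+1}=D_t-\big(1-\sqrt{1-1/T}\big)\Pi(D_t-\bar D)+\omega_t,\tag{5}$$

with independent $\omega_t\sim\mathcal N(0,\Pi(\Gamma_j-\Gamma_{j+1})\Pi/T)$. The covariances are block diagonal, so the process is stationary.

Let $t^*$ be independent and uniform on $\{0,\dots,T-1\}$, and draw $D\sim\mathcal N(D_{t^*},\Gamma_{j+1})$. Then $D\sim\mathcal N(\bar D,\Gamma_j)$, independently of $t^*$. The algorithm reverses this order. It receives $D$, draws $t^*$, and samples $D_0,\dots,D_{t^*}$ from their Gaussian conditional law.

---

**Algorithm 1** Visit(node of level $j$, target $D$)

If $j=J$:

1. If $D$ is outside the tube, return *void*. Otherwise start from $x_D(\bar u)$.
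2. Repeat $T$ times, with current pair $(u,w)$. If $(D,u)$ is an escape, return it. Otherwise make an ascent step, and return $w$ if it is unchanged.
3. Return *void*.

If $j<J$, draw $t^*$ and the path. For $t=0,\dots,t^*$:

4. If $\|D_t-\bar D\|_j>\Lambda$, or if $t\ge1$ and $\|\omega_{t-1}\|_j>\Lambda/\sqrt T$, return *void*.
5. Let $u_t$ maximize $V_{D_t}$ among $\bar u$ and, when they exist, $u_{t-1}$ and the direction of the escape received at time $t-1$.
6. If $(D_t,\bar u)$ or $(D_t,u_t)$ is an escape, return it.
7. Visit the child with centre $D_t$ and direction $u_t$. Its target is $D$ if $t=t^*$, and a fresh draw from $\mathcal N(D_t,\Gamma_{j+1})$ otherwise.
8. If the child returns an escape $(D',u)$, and $(D',\bar u)$ or $(D',u)$ is an escape from the present node, return that escape from the present node.

After the loop, return the vector received at time $t^*$ if there is one, and *void* otherwise.

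---

The node in line 7 is a child in the sense of Definition 6. Indeed, $u_t$ has nonnegative advantage and has passed line 6.

**Theorem 9 (Escapes are rare)** *Visit a node of level $j<J$ with a target drawn from $\mathcal N(\bar D,\Gamma_j)$. Outside an event of probability $\Lambda^{-2}$, the following holds. If the child at time $t^*$ is visited, it returns no escape, and for $j\ge1$ its shape satisfies*

$$S_{j+1}\subseteq K^{-1/2}S_{j-1}.\tag{6}$$

The proof is a potential argument along the path (5) and is given in Appendix B.

### 4.3 Vertex Count

Give the root a target $D=(A,z,B)\sim\mathcal N(\bar D,\Gamma_0)$. The calls that inherit this target form the *true branch*. Conditionally on its nodes up to level $l$, the target is Gaussian with covariance $\Gamma_l$ about the centre of the last node. This follows by induction from the construction of (5), since nothing before the call at time $t^*$ depends on $D-D_{t^*}$.

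Suppose the true branch reaches level $l\ge1$ and (6) holds for $1\le j<l$. Write $\bar w_j$ for the vector of its anchor at level $j$, and set

$$R_l=\{w:\ \|w\|=1,\ \ |w-\bar w_j|_{S_j}\le\Lambda\ \text{ for }1\le j\le l\}.$$

Otherwise set $R_l=\emptyset$. These sets decrease with $l$, and $R_l$ is determined by the nodes up to level $l$.

**Lemma 10** *For $J=11\tau+1$, the expected number of vertices $v$ of $P_D$ with $v/\|v\|\in R_J$ is at most $25m^9$. Here the count is taken to be zero if $D$ is not regular.*

**Proof** Call $(I,w)$ a *basis* if $I$ is a set of $n+1$ indices meeting both classes, the differences $a_i-a_{i'}$ within each class of $I$ together span a hyperplane, and $w$ is a unit normal to it.

Every normalized vertex $w$ belongs to a basis. By polarity, $w$ exposes a facet of $\mathcal U_--\mathcal U_+$. In each class, the maximizing weights can vary only among the indices tied at the $\lceil1/\eta\rceil$-th largest value of $a_i\cdot w$. The differences of tied rows therefore span $w^\perp$. Choose one tied reference index in each class, and then $n-1$ independent differences from these references.

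Let $Z_l$ count the bases with $w\in R_l$. Always $Z_l\le2m^{n+1}$. We bound $\mathbb EZ_{l+11}$ in terms of $\mathbb EZ_l$.

Condition on the nodes up to level $l$. The rows $a_i$ are then independent spherical Gaussians with standard deviations $\sigma_i=\pi_lK^{-2}b_i$, where the $b_i$ are the ranges at level $l-1$. Order the indices by increasing $\sigma_i$, and put

$$\rho=\frac{2\Lambda^2}{\pi_lK}\le\Lambda^{-100J}.$$

Say that $i$ is *almost tied* at $w$ if $|(a_i-a_{i'})\cdot w|\le\rho\sigma_i$ for an earlier index $i'$ of the same class.

The bases with index set $I$ depend only on the rows in $I$. Expose those rows first, and then the others in order. Each new index is almost tied at $w$ with conditional probability at most $m\rho$. Define the *excess* of a basis as the number of almost tied indices outside $I$. A union bound over sets of $k$ indices gives

$$\Pr[\text{some basis with }w\in R_l\text{ has excess}\ge k]\le\min\{1,(m^2\rho)^k\,\mathbb EZ_l\}.\tag{7}$$

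Suppose now that $D$ lies in the tube at level $l$, which fails with probability at most $e^{-\Lambda}$. Let $(I,w)$ and $(I',w')$ be bases with $w,w'\in R_{l+11}$. Six applications of (6) give $|w-w'|_{S_{l-1}}\le2\Lambda K^{-3}$. By (3), indices in the same class satisfy

$$|(a_i-a_{i'})\cdot(w-w')|\le\rho\max\{\sigma_i,\sigma_{i'}\}.$$

Thus every index of $I'$, except its first in each class, is almost tied at $w$. If $(I,w)$ has excess $k$, it follows that

$$Z_{l+11}\le2m^2\binom{n+1+k}{n-1}\le2m^{k+4}.$$

Combine this with (7), with $\min\{1,y\}\le y^{1/\tau}$, and with $m(m^2\rho)^{1/\tau}\le1/2$. We obtain

$$\mathbb EZ_{l+11}\le2m^{n+1}e^{-\Lambda}+\sum_{k\ge0}2m^{k+4}\big((m^2\rho)^k\mathbb EZ_l\big)^{1/\tau}\le1+4m^4(\mathbb EZ_l)^{1/\tau}.$$

Iterating $\tau$ times from $l=1$ yields $\mathbb EZ_J\le(5m^4)^2(2m^{n+1})^{1/\tau^\tau}\le25m^9$. ■

### 4.4 Initialization

The analysis so far needs a known centre, whereas the $\mu_i$ are unknown. We produce a centre by blurring the data. Let $A$ again denote the training matrix, and let $\mathbf 1_+$ be the indicator vector of $M_+$. Draw $\Delta=(\Delta A,z,Z)\sim\mathcal N(0,\Gamma_0)$ and set

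$$B=I+Z,\qquad\bar A=AB-\Delta A-\mathbf 1_+z^\top,\qquad\bar D=(\bar A,0,I),\qquad D=\bar D+\Delta.\tag{8}$$

Then $F_D(w)=f_A(Bw)$. Hence a solution $w$ of $D$ gives a strict local minimum $W=Bw/N(Bw)$ for the original training set, with no approximation.

The starting point $W^0$, with $N(W^0)=1$, may be computed from $\bar A$ by any rule. One choice is the difference of class barycentres used by Barbero et al. (2015).

**Lemma 11** *For a $\sigma$-perturbed training set the following hold.*

*(a) The law of $(\bar A,\Delta)$ is within total variation distance $\delta/4$ of the law of the independent pair $(A,\Delta)$.*

*(b) With probability at most $\delta/4$, the hulls intersect and the tube of the root contains an instance that is not regular.*

**Proof** Except with probability $e^{-\Lambda}$ we have $\|\Delta\|\le\Lambda^{-19}$. Given such a $\Delta$, the rows of $\bar A$ are independent Gaussians with covariance $\sigma^2B^\top B$. Their means differ from those of the rows of $A$ by $O_L(\|\Delta\|)$. The formula for Gaussian relative entropy bounds the divergence from the law of $A$ by $O_L(\|\Delta\|^2)$. Pinsker's inequality proves (a).

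For (b), Markov's inequality gives $\Pr[\|A\|>L/2]\le\delta/16$. Let $\mathcal M=\mathcal U_--\mathcal U_+$. Suppose $0\in\mathcal M$ and $f_A(w)<2/L$ for some unit vector $w$. Then one of the $2n$ points $\pm(2\sqrt n/L)e_l$ lies outside $\mathcal M$.

The mean noise of the positive class translates $\mathcal M$ by a spherical Gaussian vector of standard deviation at least $\sigma/\sqrt m$, independent of the remaining noise. Fix everything except its $l$-th coordinate. By convexity, the values for which $\mathcal M$ contains $0$ and misses the specified point form an interval of length at most $2\sqrt n/L$. The total probability is therefore at most $2n^{3/2}\sqrt m/(\sigma L)\le\delta/16$.

Outside these events, if the hulls intersect, then $\|A\|\le L/2$ and $f_A\ge2\|\cdot\|/L$. Every instance in the tube is within $O_L(\Lambda^{-19})$ of $(A,0,I)$, and so is regular. ■

### 4.5 Full Algorithm and Convergence Analysis

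Algorithm 2 joins the preceding parts.

---

**Algorithm 2** NeReS for ERCH–NPP

Inputs: training set, $\eta$, norm $N$, noise level $\sigma$, probability $\delta$.

1. Form (8) and choose $W^0$.
2. Visit the root with centre $\bar D$, direction $u^*(W^0)$ and target $D$. If any operation is undefined, treat the result as *void*.
3. If the result is *void*, make ascent steps on $D$ until $w$ is unchanged.
4. Return $W=Bw/N(Bw)$.

---

**Theorem 12** *Let the training set be $\sigma$-perturbed, and let $N$ be any norm with $\|\cdot\|_\infty\le N\le\|\cdot\|_1$. Almost surely, if the reduced hulls intersect, NeReS terminates at a strict local minimum $W$ of $f$ on $\{N=1\}$.*

*Outside an event of probability $\delta$, if the hulls intersect, then also $f(W)\le(1+\delta)f(W^0)$ and the number of steps is at most*

$$\Big(\frac{mn}{\sigma\delta}\Big)^{O(\tau^2)},\qquad\tau=O\Big(\frac{\log n}{\log\log n}\Big).$$

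*For the $\ell_1$ and $\ell_\infty$ norms the exponent is $O(1)$. All implied constants are absolute.*

**Proof** The translation argument in Lemma 11 shows that the origin is almost surely not on the boundary of $\mathcal M$. The target has a density, so Proposition 3 applies to it almost surely. Any returned vector is therefore a solution. Line 3 terminates because $P_D$ has finitely many vertices. This proves the first assertion.

Line 2 makes at most $(T+1)^J$ calls, each with polynomially many steps of its own in $T$. Its cost is $T^{O(J)}=L^{O(J^2)}$. It remains to show that line 2 usually succeeds. By Lemma 11, at a cost of $\delta/2$ in probability, we may fix a root with a regular tube and take $D\sim\mathcal N(\bar D,\Gamma_0)$.

On the true branch, the tests in lines 1 and 4 of Algorithm 1 fail with total probability at most $(2JT+1)e^{-\Lambda}$. The exceptional events of Theorem 9 have total probability at most $J\Lambda^{-2}$. Exclude all these events.

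The root returns no escape. A call on the true branch that returns no escape reaches time $t^*$, and by Theorem 9 its child returns no escape either. Thus the true branch reaches level $J$, satisfies (6) throughout, and does not escape at its last node.

Ascent steps keep the advantage nonnegative. So every pair tested at the last node is within $h_J$ of its anchor, and within $\sum_{l\ge j}h_l\le2h_j$ of the anchor at level $j$. By Theorem 5(a), its vector lies in $R_J$. If no solution were returned, Proposition 3 would give $T$ distinct normalized vertices in $R_J$. By Lemma 10 this has probability at most $25m^9/T$.

For $p\in\{1,\infty\}$ no count is needed. Distinct vertices of the dual ball are more than $h_1$ apart. Hence the first ascent step either returns a solution or leads to an escape, and escapes have been excluded.

The failure probabilities in the last four paragraphs sum to less than $\delta/2$.

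Finally, $V_D(u)$ is $\Lambda$-Lipschitz in $D$ on the tube of the root, whose diameter is $4\Lambda^{-19}$. Line 5 of Algorithm 1 and the ascent steps never do worse than the direction of their node. Each level therefore loses at most $4\Lambda^{-18}$ in $V$, as does the passage from $A$ to $\bar A$. Hence $\log f(W)\le\log f(W^0)+4(J+2)\Lambda^{-18}$, which gives the bound on $f(W)$. ■

## 5. Conclusions and Further Work

On perturbed data, finite termination for the non-convex Eν–SVM can be strengthened to a quasi-polynomial bound for every $\ell_p$ norm, and to a polynomial bound for $\ell_1$. The output is a strict local minimum for the observed training set. (For $\ell_\infty$, even the global minimum is obtainable from $2n$ linear programs.)

Theorem 12 gives no bound for unperturbed data or for RapMinos itself. It counts real operations and linear programs, and its constants are far too large for practical use. It remains open whether the exponent can be made constant for $1<p<\infty$, and whether a shallow version of the resampling scheme is useful in practice.

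## Appendix A. Proof for Theorem 5 (Stability of Caps)

We first prove (3). If $b_i,b_{i'}<h$, then $(\bar a_i-\bar a_{i'})\cdot w=r_i^{\bar A}(\zeta)-r_{i'}^{\bar A}(\zeta)$ is bounded in absolute value by $b_i+b_{i'}$ on $C$. Otherwise $\max\{b_i,b_{i'}\}=h$, and we use $\|s\|\lesssim h$. Replacing $\bar A$ by $A$ adds at most $(b_i+b_{i'})\|s\|$.

Next, put $\psi(u,w)=\log(u\cdot B'w/u\cdot Bw)$. For pairs with $u\cdot Bw\gtrsim\|w\|$, write the quotient as $1+u\cdot(B'-B)w/(u\cdot Bw)$. This gives

$$|\psi(x_1)-\psi(x_2)|\lesssim\|B-B'\|\,d(x_1,x_2).\tag{9}$$

For the trivial cap, (a) is immediate, and (c) follows from (2) applied to $C'$. Part (b) holds with $\tilde x=x$, by (9) and $|\log F_D-\log F_{D'}|\lesssim\varepsilon$. From now on the cap is not trivial, and we write the given optimal pair as $x=(u,w_1)$.

**Moving points between instances.** Choose $\zeta^i\in C$ with $|r_i^{\bar A}(\zeta^i)|\ge b_i$, and let $\zeta^\circ=\frac1m\sum_i\zeta^i\in C$. Put $\chi_i=1$ if $r_i^{\bar A}(\zeta^i)>0$, and $\chi_i=0$ otherwise. Define

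$$e(A)=\eta\sum_i\chi_i(a_i-\bar a_i),\qquad G_A(\zeta)=g_A(\zeta)+(\bar z-\bar c-e(A))\cdot w .$$

Thus $G_{\bar A}=G$. Let $A,A'$ belong to near instances, let $t\ge0$, and suppose $\|a_i'-a_i\|\,\|w\|\le tb_i/(2m)$ for all $i$. We claim that

$$G_{A'}(\zeta+t\zeta^\circ)\le G_A(\zeta)+th^2.\tag{10}$$

To see this, write

$$r_i^{A'}(\zeta+t\zeta^\circ)=r_i^A(\zeta)+\frac tm\sum_lr_i^{\bar A}(\zeta^l)+\Delta_i,\qquad\Delta_i=(a_i'-a_i)\cdot w+t(a_i'-\bar a_i)\cdot w^\circ .$$

We have $|\Delta_i|\le tb_i/m$, so adding $\Delta_i$ to the term $l=i$ does not reverse its sign. Subadditivity of the positive part then gives

$$\big(r_i^{A'}(\zeta+t\zeta^\circ)\big)_+\le\big(r_i^A(\zeta)\big)_++\frac tm\sum_l\big(r_i^{\bar A}(\zeta^l)\big)_++\chi_i\Delta_i .$$

Also $\eta\sum_i\chi_i\Delta_i=e(A')\cdot(w+tw^\circ)-e(A)\cdot w$. Summing over $i$ and using $G(\zeta^l)\le h^2$ proves (10). Taking $\zeta=0$ and $t=1$ shows that $G_A(\zeta^\circ)\le h^2$.

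Now let $\|w-\bar w\|_\infty\le3h$, and put $\mu=2+(G_A(\zeta))_+/h^2$. By (10), the point $\zeta'=(\zeta+\zeta^\circ)/2$ satisfies $0\le G(\zeta')\le(G_A(\zeta)+h^2)/2$. By convexity, $\bar\zeta+(\zeta'-\bar\zeta)/\mu\in C$. Consequently

$$G_A(\zeta)\ge-h^2,\qquad|w-\bar w|_S\le3\mu,\qquad|r_i^{\bar A}(\zeta)|\le6\mu b_i\ \text{ whenever }b_i<h.\tag{11}$$

**A normal form.** Put

$$k=\bar c+z-\bar z+e(A),\qquad\kappa=k\cdot\bar w,\qquad c=\frac{B^\top u}{u\cdot B\bar w},\qquad q=k-\kappa c .$$

Nearness gives $|k-\bar c|_S^*\lesssim h^2/\Lambda$. Since $\bar c\cdot\bar w=F_{\bar D}(\bar w)$, (2) gives $|\kappa-F_{\bar D}(\bar w)|\lesssim h/\Lambda$. In particular $1\lesssim\kappa\lesssim1$. We also have $\|c-\bar c/F_{\bar D}(\bar w)\|\lesssim h$.

Hence $q$ is the sum of $k-\bar c$ and a vector of norm $\lesssim h$. Moreover $q\cdot\bar w=0$. For $\|w-\bar w\|_\infty\le3h$ we conclude that

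$$\tfrac12\le c\cdot w\le2,\qquad|q\cdot w|\lesssim h^2\big(1+|w-\bar w|_S/\Lambda\big).\tag{12}$$

Let $\varphi_A(w)=\min_\theta G_A(w,\theta)$. Then $F_D(w)=\varphi_A(w)+k\cdot w$, and so

$$\Psi_D(u,w)=\log\frac{u\cdot B\bar w}{\kappa+\rho(w)},\qquad\rho(w)=\frac{\varphi_A(w)+q\cdot w}{c\cdot w}.\tag{13}$$

The function that defines the cap of $D$ at $x$ is therefore

$$G'(\zeta)=G_A(\zeta)+q\cdot w-\rho(w_1)\,c\cdot w.\tag{14}$$

**Part (a).** Optimality of $w_1$ and (12) give $\rho(w_1)\le\rho(w^\circ)\lesssim h^2$. Take any $\zeta$ with $G'(\zeta)\le h^2$ and $\|w-\bar w\|_\infty\le3h$. Equations (11), (12) and (14) give $\mu\lesssim1+\mu/\Lambda$, and hence $\mu\lesssim1$.

This applies to $w_1$ with its optimal thresholds, and proves (a). With (11) and (12) it also gives

$$|\varphi_A(w_1)|\lesssim h^2,\qquad|\rho(w_1)|\lesssim h^2.\tag{15}$$

**Part (b).** Put $t=2m\varepsilon$ and $\tilde w=(w_1+tw^\circ)/(1+t)$. The two bounds on $\tilde w$ follow from (a).

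First consider the instance $(A',z',B)$, and mark its quantities with primes. We have $|k'-k|_S^*\lesssim\varepsilon h^2$. Therefore $|\kappa'-\kappa|\lesssim\varepsilon h$ and $|q'-q|_S^*\lesssim\varepsilon h^2$, while $(q'-q)\cdot\bar w=0$. From (10)–(12) we obtain

$$\varphi_{A'}(\tilde w)\le\varphi_A(w_1)+2th^2,\qquad q'\cdot\tilde w=q\cdot w_1+O_L(\varepsilon h^2),\qquad c\cdot\tilde w=c\cdot w_1+O_L(\varepsilon h).$$

Together with (15), these give $\rho'(\tilde w)/\kappa'\le\rho(w_1)/\kappa+O_L(\varepsilon h^2)$. Apply (13), and then change $B$ to $B'$. The result is

$$\Psi_{D'}(\tilde x)\ge V_D(u)+\log(\kappa/\kappa')+\psi(\tilde x)-O_L(\varepsilon h^2).$$

The numbers $\kappa$ and $\kappa'$ depend neither on the direction nor on $B$ and $B'$. The same construction, from $D'$ to $D$, therefore gives a pair $\tilde x'$ with

$$V_D(u')\ge\Psi_D(\tilde x')\ge V_{D'}(u')+\log(\kappa'/\kappa)-\psi(\tilde x')-O_L(\varepsilon h^2).$$

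Add the two inequalities. The logarithms cancel. Since $d(\tilde x,\tilde x')\le d(x,x')+O_L(\varepsilon h)$ and $\|B-B'\|\le h$, estimate (9) proves (b).

**Part (c).** The bound $\mu\lesssim1$ from part (a) holds on all of $C'$. By (11), this proves the first assertion and $|\cdot|_S\lesssim|\cdot|_{S'}$. It also proves $b_i'\lesssim b_i$ when $b_i<h$. When $b_i=h$ we have $b_i'\le h'\le b_i$.

Conversely, let $\zeta\in C$ and $\zeta'=(\zeta+\zeta^\circ)/2\in C$. By (10), $G_A(\zeta')\le h^2$. By (12), (14) and (15), $G'(\zeta')\lesssim h^2$. Let $\zeta_1=(w_1,\theta_1)$ be a zero of $G'$. By convexity there is $\lambda\gtrsim(h'/h)^2$, with $\lambda\le1$, such that

$$(1-\lambda)\zeta_1+\tfrac\lambda2(\zeta+\zeta^\circ)\in C'\qquad\text{for every }\zeta\in C .$$

Taking differences gives $S'\supseteq(\lambda/2)S$.

Finally, evaluate the linear functional $r_i^A$ at $\zeta_1$ and at the two displayed points with $\zeta=\zeta^\circ$ and $\zeta=\zeta^i$. This gives $\lambda|r_i^A(\zeta^i)|\le6\sup_{C'}|r_i^A|$. Since $|r_i^A(\zeta^i)|\ge b_i/2$ and $h'\ge(h'/h)^2b_i$, we obtain $b_i'\gtrsim(h'/h)^2b_i$. ■

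## Appendix B. Proof for Theorem 9 (Escapes Are Rare)

Write $h=h_j$, $h'=h_{j+1}$, $\pi=\pi_j$ and $E'=E_{j+1}$. The choice of scales gives

$$E'=\Lambda^{-95}\pi h'^2,\qquad\frac{\pi h^2}T=\Lambda^{-65}E',\qquad\frac{\pi h}{\sqrt T}=\Lambda^{-80}\pi h'.\tag{16}$$

Consider an auxiliary run in which (5) is generated forwards, every child receives a fresh target, and the loop continues to $T-1$. Up to and including time $t^*$, the actual run has the same law as this run observed up to an independent uniform time.

Call a time *live* if line 7 is reached. Call it *bad* if it is live and either the child returns an escape, or $j\ge1$ and (6) fails. It suffices to show that the auxiliary run has at most $\Lambda^{-2}T$ bad times in expectation. Write $x_t=(u_t,w_t)=x_{D_t}(u_t)$.

**Linearization.** Every pair used below is an optimal pair as in Theorem 5(a), a pair $\tilde x$ as in (b), or a pair $(u_t,w)$ with $w$ taken from the cap of the child, as in (c). All of them satisfy

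$$|w-\bar w|_{S_j}\lesssim1,\qquad\|u-\bar u\|\lesssim h,\qquad\tfrac12\le\|w\|\le2,$$

and $u\cdot Bw\gtrsim1$ throughout the tube. For $D$ in the tube and $\Delta A=0$,

$$\Psi_{D+\Delta}(x)-\Psi_D(x)=\log\Big(1+\frac{u\cdot\Delta B\,w}{u\cdot Bw}\Big)-\log\Big(1+\frac{\Delta z\cdot w}{F_D(w)}\Big).$$

Lemma 7 gives $|\Delta z|_{S_j}^*\lesssim\pi h^2\|\Delta\|_j$, and (2) gives $|w|_{S_j}\lesssim1/h$. Hence each fraction is $O_L(\pi h\|\Delta\|_j)$. Its values at two such pairs differ by $O_L(\pi h^2\|\Delta\|_j)$.

For two such pairs put $H(D)=\Psi_D(x)-\Psi_D(x')$, and let $\lambda$ be its differential in $(z,B)$ at $D$. For $\|\Delta\|_j\le2\Lambda$ we obtain

$$|\lambda(\Delta)|\le\Lambda\pi h^2\|\Delta\|_j,\qquad|H(D+\Delta)-H(D)-\lambda(\Delta)|\le\Lambda\pi^2h^2\|\Delta\|_j^2.\tag{17}$$

If $t$ and $t+1$ are live, the drift in (5) has norm at most $\Lambda/T$, and $\|\omega_t\|_j\le\Lambda/\sqrt T$. With $\lambda$ taken at $D_t$, this yields

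$$|H(D_{t+1})-H(D_t)-\lambda(\omega_t)|\le\Lambda^3\pi h^2/T\le E'/4.\tag{18}$$

**The total gain is small.** When $t+1$ is live, define $\gamma_t=V_{D_{t+1}}(u_{t+1})-\Psi_{D_{t+1}}(x_t)$. It is nonnegative by line 5. Let $Y_t=\Psi_{D_t}(x_t)-\Psi_{D_t}(x_0)$, so that $Y_0=0$.

Suppose $j\ge1$ and $t$ is live. Line 6 gives $V_{D_t}(u_t)-V_{D_t}(\bar u)<E_j$. At $D_0$, the pair $x_{D_t}(\bar u)$ is no better than $x_0=x_{D_0}(\bar u)$. By (17), at $D_t$ it is better by at most $3\Lambda^2\pi h^2$. Thus $Y_t\le2\Lambda^5\pi h^2$. At the root, regularity gives $Y_t\le\Lambda=\Lambda^{21}\pi h^2$.

Apply (18) to the pairs $x_t$ and $x_0$, with differential $\lambda_t$. It shows that $Y_{t+1}-Y_t$ equals $\gamma_t+\lambda_t(\omega_t)$, up to an error of $\Lambda^3\pi h^2/T$. The variables $\mathbf 1[t\text{ live}]\,\lambda_t(\omega_t)$ are martingale differences with variance at most $(\Lambda\pi h^2)^2/T$. By Doob's inequality, their largest absolute partial sum has expectation at most $2\Lambda\pi h^2$. Telescoping up to the last live time gives

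$$\mathbb E\sum_t\gamma_t\le\Lambda^{22}\pi h^2=\Lambda^{-43}TE'.\tag{19}$$

**Distant pairs fluctuate.** From now on let $H(D)=\Psi_D(\tilde x)-\Psi_D(x_t)$ for a competitor $\tilde x=(u,\tilde w)$. Let $\hat\sigma$ be the conditional standard deviation of $\lambda(\omega_t)$. At $D_t$, associate with each pair the matrix $P=uw^\top/(u\cdot Bw)$ and the vector $v=w/F_{D_t}(w)$. Since $\Gamma_j-\Gamma_{j+1}\succeq\frac34\Gamma_j$,

$$\hat\sigma\gtrsim\frac{\pi h}{\sqrt T}\Big(\|\tilde P-P_t\|+h\,|\tilde v-v_t|_{S_{j-1}}\Big).\tag{20}$$

At the root the last norm is read as the Euclidean norm.

For unit vectors with $w\cdot w'\ge0$,

$$\|u-u'\|^2+\|w-w'\|^2\le3\big(2-2(u\cdot u')(w\cdot w')\big)=3\|uw^\top-u'w'^\top\|^2 .$$

Also $\|P\|\ge2/3$. Normalizing therefore shows that $d(\tilde x,x_t)\lesssim\|\tilde P-P_t\|$ when $\tilde w\cdot w_t\ge0$. The opposite sign can occur only at the root, and then $\|\tilde v-v_t\|\gtrsim1$. In both cases (16) and (20) give

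$$\hat\sigma\ge\Lambda^{14}E'\,d(\tilde x,x_t)/h'.\tag{21}$$

**Bad times supply competitors.** We claim that at every bad time at which line 8 does not return, there is a pair $\tilde x$ whose direction is available in line 5 at time $t+1$ and for which

$$H(D_t)+\hat\sigma\ge E'/2.\tag{22}$$

Suppose first that the child returns an escape $(D',u)$, and put $x=x_{D'}(u)$. We check that $d(x,\bar x)\le h$, which is automatic at the root. For $j\ge1$, the pair $(D',\bar u)$ is not an escape from the present node, so $d(x_{D'}(\bar u),\bar x)\le h$. Since $\|D'-D_t\|_j\le\Lambda$, Theorem 5(b) and Lemma 7 give

$$V_{D'}(u_t)-V_{D'}(\bar u)\ge V_{D_t}(u_t)-V_{D_t}(\bar u)-2\Lambda^3\pi h^2\ge-E_j/2 .$$

The advantage of $u$ at the present node is thus at least $-E_j/2-E'\ge-E_j$. As $(D',u)$ is not an escape from this node, $d(x,\bar x)\le h$.

We may now apply Theorem 5(b) to move $x$ from $D'$ to $D_t$, with $x_t$ as the second pair. Here $\|D'-D_t\|_{j+1}\le2\Lambda$. So $\varepsilon\le2\Lambda^2\pi_{j+1}K^{-2}$, and the matrices $B$ differ by at most $2\Lambda\pi_{j+1}h'$. With $d=d(x,x_t)$, we obtain $d(\tilde x,x)\le h'/2$ and

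$$H(D_t)\ge V_{D'}(u)-V_{D'}(u_t)-\tfrac14E'(1+d/h').$$

If $d\le h'$, the escape has advantage at least $E'$ at the child, so $H(D_t)\ge E'/2$. If $d>h'$, then $H(D_t)\ge-2E'd/h'$ and $d(\tilde x,x_t)\ge d/2$, so (21) gives (22).

Suppose instead that (6) fails. Then the cap of the child contains a point $(\tilde w,\tilde\theta)$ with $|\tilde w-w_t|_{S_{j-1}}>K^{-1/2}/2$. Take $\tilde x=(u_t,\tilde w)$. Definition 4 gives $H(D_t)\ge-\Lambda h'^2$. Write

$$\tilde v-v_t=\frac{\tilde w-w_t}{F_{D_t}(\tilde w)}+\Big(\frac1{F_{D_t}(\tilde w)}-\frac1{F_{D_t}(w_t)}\Big)w_t .$$

The coefficient of $w_t$ in the last term is $O_L(h')$, and $|w_t|_{S_{j-1}}\lesssim|w_t|_{S_j}\lesssim1/h$. So the last term has norm $\lesssim1/K$, and $|\tilde v-v_t|_{S_{j-1}}\gtrsim K^{-1/2}$. By (16) and (20),

$$\hat\sigma\ge\Lambda^{-81}\pi K^{1/2}h'^2\ge\Lambda^{19}h'^2 .$$

This again gives (22).

**Counting bad times.** The competitor is determined before $\omega_t$ is drawn. Hence $\lambda(\omega_t)\ge\hat\sigma$ has conditional probability above $1/7$. When it occurs, either $t$ is the last live time, or (18), (22) and line 5 give $\gamma_t\ge H(D_{t+1})\ge E'/4$. Line 8 returns at most once. By (19), the expected number of bad times is at most

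$$1+7\big(1+4\Lambda^{-43}T\big)\le\Lambda^{-2}T.$$

■

## References

A. A. Ahmadi and J. Zhang. On the complexity of finding a local minimizer of a quadratic function over a polytope. *Mathematical Programming*, 195:783–792, 2022.

O. Angel, S. Bubeck, Y. Peres, and F. Wei. Local max-cut in smoothed polynomial time. In *Proceedings of the 49th ACM Symposium on Theory of Computing*, 2017.

D. Arthur, B. Manthey, and H. Röglin. Smoothed analysis of the $k$-means method. *Journal of the ACM*, 58(5), 2011.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74(1):97–114, 2008.

Á. Barbero, A. Takeda, and J. López. Geometric intuition and algorithms for Eν–SVM. *Journal of Machine Learning Research*, 16:323–369, 2015.

R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35(4):855–881, 2006.

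C. Beltrán and L. M. Pardo. Smale's 17th problem: average polynomial time to compute affine and projective solutions. *Journal of the American Mathematical Society*, 22(2):363–385, 2009.

H. L. Bodlaender, P. Gritzmann, V. Klee, and J. van Leeuwen. Computational complexity of norm-maximization. *Combinatorica*, 10:203–225, 1990.

D. Cortild and C. Cartis. From worst-case to smoothed complexity in continuous optimization. *arXiv:2611.14282*, 2026.

R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 23:532–569, 2013.

M. Etscheid and H. Röglin. Smoothed analysis of local search for the maximum-cut problem. *ACM Transactions on Algorithms*, 13(2), 2017.

J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani. The complexity of computing KKT solutions of quadratic programs. In *Proceedings of the 56th ACM Symposium on Theory of Computing*, 2024.

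R. M. Freund. On the primal-dual geometry of level sets in linear and conic optimization. *SIAM Journal on Optimization*, 13(4):1004–1013, 2003.

Y. Giannakopoulos, A. Grosz, and T. Melissourgos. On the smoothed complexity of combinatorial local search. *arXiv:2211.07547*, 2022.

S. Gratton and Ph. L. Toint. Iteration complexity of the difference-of-convex algorithm for unconstrained optimization: a simple proof. *arXiv:2601.15970*, 2026.

F. Pérez-Cruz, J. Weston, D. J. L. Hermann, and B. Schölkopf. Extension of the ν–SVM range for classification. In *Advances in Learning Theory: Methods, Models and Applications*, pages 179–196, 2003.

B. Schölkopf, A. J. Smola, R. C. Williamson, and P. L. Bartlett. New support vector algorithms. *Neural Computation*, 12(5):1207–1245, 2000.

D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51(3):385–463, 2004.

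A. Takeda and M. Sugiyama. ν–support vector machine as conditional value-at-risk minimization. In *Proceedings of the 25th International Conference on Machine Learning*, pages 1056–1063, 2008.
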